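\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{Optimal Acceleration of Projection Methods for\\
a Convex Set and a Strongly Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the sum of a convex and a strongly convex function, Chari, Jang, Ryu, and
A\c{c}\i kme\c{s}e (2026) found the optimal leading constant in the
$\mc O(1/N^2)$ rate of proximal splitting. We determine what becomes of their
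result when the curvature belongs to a set. The task is to find a point of $C$,
an intersection of balls of known radius $\rho$, nearest to a closed convex set
$D$. If $D$ misses the interior of $C$, our method has squared error at most
$\sigma_N\rho^2$ from any starting point, using a prescribed number $N$ of
projections onto $C$ and $N+1$ onto $D$. Here $\sigma_N$ is given by a scalar
recursion, and $\sigma_N\sim(2\ln2-1)/N^2$. One more projection extends the
bound to overlapping sets. We prove that $\sigma_N$ is exactly optimal for every
$N$: in dimension at least $4N+2$, no deterministic method with $N$ projections
onto $C$ has a better guarantee, even if $D$ is a known subspace.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
\underset{x\in\R^d}{\text{minimize}}\quad f(x)+g(x),
\qquad f=\dist(\cdot,D),\quad g=\delta_C,
\end{equation}
where $D$ is nonempty, closed, and convex, and $\delta_C$ is the indicator
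function of a \emph{$\rho$-strongly convex} set $C$. By this we mean that $C$
has more than one point and is the intersection of a nonempty family of closed
balls of radius $\rho$. The sets are accessed through their projections $\Pi_C$
and $\Pi_D$. The solution set $X_\star$ is $C\cap D$ if the sets meet, and
consists of the point of $C$ nearest to $D$ otherwise. We call the pair
\emph{non-overlapping} if $D\cap\inter C=\emptyset$. This includes tangent sets,
for which the usual regularity assumptions behind linear convergence fail.

Suppose for a moment that $g$ is instead a $\mu$-strongly convex function. Chari,
Jang, Ryu, and A\c{c}\i kme\c{s}e \cite{CJRA} show that their Fast
Douglas--Rachford method (FDR) then satisfies
\begin{equation}\label{eq:FDRrate}
\|x_N-x_\star\|^2\le
\frac{\|x_0-x_\star\|^2+\|u_0-u_\star\|^2}{1+4N^2\mu^2},
\end{equation}
where $u_\star$ is a dual solution. They also show that in high dimension no
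deterministic method improves the leading constant $1/4$. Their hard instance
consists of two polytopes and a quadratic term, and the quadratic supplies all of
the curvature.

We ask how much of \eqref{eq:FDRrate} survives if the quadratic is removed and
the set is curved instead. For non-overlapping pairs, the analysis of FDR gives
the rate $\rho^2/N^2$, while the curvature $1/\rho$ of $C$ suggests
$\rho^2/(4N^2)$; see Section~\ref{ss:mechanisms}. We show that the first rate can
be improved and that the second is out of reach for deterministic projection
methods.

\paragraph{Contributions.}
First, we give a variant of FDR whose reflection coefficients depend on the
observed distance to $C$. Given $\rho$ and $N$, it makes $N$ projections onto $C$
and $N+1$ onto $D$, and for non-overlapping pairs it guarantees
\[
\|x_N-x_\star\|^2\le\sigma_N\rho^2,
\qquad
\sigma_N\sim\frac{2\ln2-1}{N^2}\approx\frac{0.386}{N^2}.
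\]
The bound involves no initial distance, dual norm, or regularity constant. With
one more projection, it holds for the distance to $X_\star$ for every pair.

Second, we prove a lower bound for deterministic methods in dimension
$d\ge4N+2$ that matches $\sigma_N\rho^2$ exactly, for every $N$. It holds even
when $D$ is a subspace known to the method.

Third, we treat two intersecting sets that are both $\rho$-strongly convex. In
dimension $d\ge4n+2$, the optimal squared error of deterministic methods with $n$
projections in total is $(2\ln2-1+o(1))\rho^2/n^2$.

\subsection{Notation and preliminaries}
We write $B(c,r)$ for a closed Euclidean ball and
$N_C(y)=\{n:\ip{n}{x-y}\le0\ \forall x\in C\}$ for the normal cone at $y\in C$.
For $\eta>0$, the point $\prox_{\eta f}(w)$ is obtained by moving from $w$ toward
$\Pi_D(w)$ by the distance $\min\{\eta,f(w)\}$. It therefore costs one projection,
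and it has the same projection onto $D$ as $w$.

The following property of strongly convex sets is classical \cite{Vial}.

\begin{fact}\label{fact:ball}
A $\rho$-strongly convex set $C$ has nonempty interior. If $y\in C$ and
$n\in N_C(y)$ is a unit vector, then $C\subseteq B(y-\rho n,\rho)$, that is,
\[
\ip{n}{y-x}\ge\frac{\|x-y\|^2}{2\rho}\qquad\forall x\in C.
\]
\end{fact}

\begin{proof}
Let $x,y\in C$ and $t\in(0,1)$. Each center $c$ of a defining ball satisfies
$\|y+t(x-y)-c\|^2\le\rho^2-t(1-t)\|x-y\|^2$. Hence $C$ contains the ball of
radius $t(1-t)\|x-y\|^2/(2\rho)$ around $y+t(x-y)$. Test $n$ against this ball,
divide by $t$, and let $t\to0$.
\end{proof}

\begin{lemma}\label{lem:dual}
\textup{(i)} If the pair is non-overlapping, then $X_\star=\{x_\star\}$, and some
unit vector $u_\star\in N_C(x_\star)$ satisfies
$\ip{u_\star}{p-x_\star}\ge f(x_\star)$ for all $p\in D$. Moreover,
$-u_\star\in\partial f(x_\star)$ and
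\begin{equation}\label{eq:growth}
f(y)\ge f(x_\star)+\frac{\|y-x_\star\|^2}{2\rho}\qquad\forall y\in C.
\end{equation}
\textup{(ii)} For any pair and any $p\in D\setminus C$, there are $x\in X_\star$
and a unit vector $u\in N_C(x)$ with $\ip{u}{p-x}\ge f(x)$.
\end{lemma}

\begin{proof}
(i) Since $C$ is compact, there is some $x_\star\in X_\star$. If $f(x_\star)=0$,
obtain $u_\star$ by separating $\inter C$ from $D$. Otherwise let
$q=\Pi_D(x_\star)$. Then $x_\star=\Pi_C(q)$, and $u_\star=(q-x_\star)/f(x_\star)$
works. For every $y\in\R^d$,
\[
f(y)\ge\ip{u_\star}{\Pi_D(y)-y}\ge f(x_\star)+\ip{u_\star}{x_\star-y}.
\]
This is the subgradient inequality. With Fact~\ref{fact:ball}, it gives
\eqref{eq:growth} and uniqueness.

(ii) By (i), we may assume that there is a point $c\in D\cap\inter C$. Let $x$ be
the point where the segment $[c,p]$ meets the boundary of $C$, and let
$u\in N_C(x)$ be a unit vector. Then $x\in C\cap D$, and $p-x$ is a positive
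multiple of $x-c$. Thus $\ip{u}{p-x}\ge0=f(x)$.
\end{proof}

\subsection{Acceleration mechanisms applied to two sets}\label{ss:mechanisms}
We record what existing methods give for Problem~\eqref{eq:problem}.

\paragraph{Alternating projections.}
For a disk of radius $\rho$ tangent to a line, each pair of projections increases
$\|x_k-x_\star\|^{-2}$ by $\rho^{-2}$. The squared error is therefore asymptotic
to $\rho^2/N$.

\paragraph{Nesterov acceleration with restarts.}
For tangent sets, \eqref{eq:growth} says that the smooth function $f^2/2$ has
quartic growth on $C$. Restarting an accelerated projected gradient method
\cite{NN,RdA} then gives squared error $\mc O(\rho^2/N^2)$ and residual
$f(x_N)=\mc O(\rho/N^2)$. So the order of our upper bound can be obtained by known
means. The exact constant and the lower bound are the new results.

\paragraph{Fast Douglas--Rachford splitting.}
Starting from $z_0=x_0+\eta_0u_0$, and with $\eta_k=2N\mu/(1+4kN\mu^2)$, the
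method of \cite{CJRA} can be written as
\begin{equation}
\begin{aligned}
y_k&=\prox_{\eta_{k-1}g}(z_{k-1}), &\qquad
w_k&=y_k-\frac{\eta_k}{\eta_{k-1}}(z_{k-1}-y_k),\\
x_k&=\prox_{\eta_kf}(w_k), & z_k&=2x_k-w_k.
\end{aligned}\tag{FDR}
\end{equation}
The proof of \eqref{eq:FDRrate} uses strong convexity only through the inequality
$\ip{v-u_\star}{y-x_\star}\ge\mu\|y-x_\star\|^2$ for $v\in\partial g(y)$. Take a
non-overlapping pair and apply FDR to $Mf+\delta_C$ with $u_0=0$. There is a dual
solution of norm $M$, and Fact~\ref{fact:ball} gives the inequality with
$\mu=M/(2\rho)$. As $M\to\infty$, the bound \eqref{eq:FDRrate} tends to
$\rho^2/N^2$.

This uses only half of the curvature. By Fact~\ref{fact:ball}, the operator that
sends a boundary point of $C$ to its unit normals is $(1/\rho)$-strongly
monotone. Given the resolvent of a maximal $(1/\rho)$-strongly monotone extension
of it, the same argument would yield $\rho^2/(4N^2)$. Our lower bound shows that
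$\Pi_C$ is a strictly weaker oracle than such a resolvent.

\subsection{Prior works}
Douglas--Rachford splitting for monotone operators is due to Lions and Mercier
\cite{LM}. Acceleration by decreasing stepsizes goes back to Chambolle and Pock
\cite{CP} and Davis and Yin \cite{DY}. The closest work to ours is \cite{CJRA}.
We take from it the form of the iteration and of the Lyapunov function, and the
idea of a hard instance that reveals a primal--dual solution one coordinate at a
time. Zero-chains and resisting oracles are standard tools \cite{NY,Carmon}.
Exactly matching upper and lower bounds are known in other settings, such as
smooth convex minimization \cite{KF,Drori}.

Projection methods for uniformly convex sets were studied by Gubin, Polyak, and
Raik \cite{GPR}, and rates under H\"older regularity by Borwein, Li, and Tam
\cite{BLT}. Luner and Grimmer \cite{LG} extend performance estimation to strongly
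convex sets. For linear minimization oracles over such sets, Garber and Hazan
\cite{GH} prove faster Frank--Wolfe rates, and lower bounds and optimal rates have
appeared recently \cite{Halbey,GL,Pokutta,T4}. Those results concern a different
oracle. We are not aware of an earlier lower bound for all deterministic
projection methods on a strongly convex set. Our construction uses the ball hull,
a standard notion in convex geometry \cite{BLNP}.

\section{Curved Douglas--Rachford Splitting}\label{s:CDR}
By rescaling the space, we take $\rho=1$ in the description of the method and in
all remaining proofs. Fix $N\ge1$ and $x_0\in\R^d$, and let $z_0=\Pi_D(x_0)$.
Curved Douglas--Rachford splitting is
\begin{equation}
\begin{aligned}
y_k&=\Pi_C(z_{k-1}),\qquad s_k=\|z_{k-1}-y_k\|\\
w_k&=y_k-\kappa_k(s_k)\,(z_{k-1}-y_k)\\
x_k&=\prox_{\eta_kf}(w_k)\\
z_k&=2x_k-w_k
\end{aligned}\tag{CDR}\label{eq:CDR}
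\end{equation}
for $k=1,\dots,N$, with reflection coefficients
\[
\kappa_1(s)=\frac{1-\eta_1}{s},\qquad
\kappa_k(s)=\frac{\eta_{k-1}(1-\eta_k)}
{\eta_k(1+\eta_{k-1})+(\eta_{k-1}+\eta_k)s}\quad(k\ge2).
\]
If $s_1=0$, then $z_0\in C\cap D$ and the method stops with a solution. We assume
$s_1>0$ from now on.

The stepsizes depend only on $N$. Given $h_1\in(0,1)$, put $\lambda_1=0$ and
$\eta_1=1-h_1$. Define $h_{k+1}\in(0,h_k)$, $\lambda_{k+1}>\lambda_k$, and then
$\eta_{k+1}$ by
\begin{subequations}\label{eq:rec}
\begin{align}
\eta_k(\lambda_{k+1}^2-\lambda_k^2)&=m_k+m_{k+1},\label{eq:reca}\\
(1-h_{k+1})^2-(1-h_k)^2&=\eta_k^2(\lambda_{k+1}^2-\lambda_k^2),\label{eq:recb}\\
\eta_{k+1}\lambda_{k+1}(1+\eta_k+\alpha_{k+1})&=\alpha_{k+1}(1-h_{k+1}),
\label{eq:recc}
\end{align}
\end{subequations}
where we abbreviate
\[
m_k=(1+\lambda_k)h_k,\qquad
\alpha_{k+1}=\eta_k\lambda_{k+1}-h_{k+1},\qquad
\beta_k=\eta_k\lambda_k+h_k.
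\]
Choose $h_1$ so that
\begin{equation}\label{eq:terminal}
h_N=\eta_N(1-\lambda_N),
\end{equation}
and set
\[
\sigma_N=2h_N(1-\eta_N).
\]
Lemma~\ref{lem:exist} shows that this is possible. For example, $\sigma_1=1/2$
and $\sigma_2\approx0.113$.

For overlapping sets, we also keep an average of points of $D$. Let $p_0=z_0$ and
$p_k=\Pi_D(w_k)$. Put $\theta_k(s)=\eta_k\kappa_k(s)/\eta_{k-1}$ for $k\ge2$, and
$\Theta_k=\prod_{j=k+1}^N\theta_j(s_j)$ for $k\ge1$. Define
\[
\bar p=\frac{\sum_{k=0}^N\omega_kp_k}{\sum_{k=0}^N\omega_k},\qquad
\omega_0=\frac{2\eta_1h_1}{s_1}\Theta_1,\quad
\omega_k=4\eta_k\Theta_k\ \ (0<k<N),\quad
\omega_N=2\eta_N.
\]

\begin{theorem}\label{thm:rate}
Let $N\ge1$, let $C\subset\R^d$ be $\rho$-strongly convex, and let
$D\subseteq\R^d$ be nonempty, closed, and convex. Run \eqref{eq:CDR} from any
$x_0$.
\begin{enumerate}
\item[\textup{(i)}] If the pair is non-overlapping, then
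$\|x_N-x_\star\|^2\le\sigma_N\rho^2$.
\item[\textup{(ii)}] In general, $\bar p\in C\cap D$ or
$\dist(x_N,X_\star)^2\le\sigma_N\rho^2$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:constant}
We have $\sigma_N\le2/(2N-1)^2$ for all $N\ge1$, and
$\lim_{N\to\infty}N^2\sigma_N=2\ln2-1$.
\end{proposition}

\paragraph{Discussion.}
In case (ii), the extra projection $\Pi_C(\bar p)$ tells us which point to
return. The choice of a solution $h_1$ of \eqref{eq:terminal} does not affect
$\sigma_N$, because Section~\ref{s:lower} identifies $\sigma_N$ as a minimax
value. Proposition~\ref{prop:constant} is proved in Appendix~\ref{apx}.

The coefficient $\kappa_k$ varies with $s_k$ because a normal vector of length
$s$ carries curvature proportional to $s$ in Fact~\ref{fact:ball}. The effective
modulus of strong convexity thus changes along the run, and the method observes
it. On the worst-case instance it is $(1+\lambda_k)/2$, which grows from $1/2$ to
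nearly $1$. This produces the constant
$\int_0^1 2\lambda(1+\lambda)^{-2}\,d\lambda=2\ln2-1$.

\subsection{Properties of the stepsizes}

\begin{lemma}\label{lem:exist}
For each $h_1\in(0,1)$, the recursion \eqref{eq:rec} has a unique solution. It
satisfies $\eta_k>0$, $\alpha_{k+1}>0$, and $\eta_k+\beta_k\le1$ for all $k\ge1$.
For each $N$, some $h_1\in(0,1/2]$ satisfies \eqref{eq:terminal}.
\end{lemma}

\begin{proof}
We have $\eta_1+\beta_1=1$. Suppose that $\eta_k>0$ and $\eta_k+\beta_k\le1$, and
put $a=\lambda_k^2+m_k/\eta_k$. With $\lambda=\lambda_{k+1}$, equations
\eqref{eq:reca} and \eqref{eq:recb} read
\[
h_{k+1}=\frac{\eta_k(\lambda^2-a)}{1+\lambda},\qquad
h_{k+1}=1-\sqrt{(1-h_k)^2+\eta_k^2(\lambda^2-\lambda_k^2)}.
\]
On $[\sqrt a,\infty)$, the first expression increases strictly from $0$ to
$\infty$, and the second decreases strictly and is less than $h_k$. The second is
positive at $\sqrt a$, where the radicand equals $1-h_k(2-\eta_k-\beta_k)<1$. So
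there is a unique solution, and it depends continuously on the data.

By \eqref{eq:reca},
\begin{equation}\label{eq:hsmall}
(1+\lambda_{k+1})h_{k+1}<\eta_k\lambda_{k+1}^2.
\end{equation}
Hence $\alpha_{k+1}>0$, and \eqref{eq:recc} gives $\eta_{k+1}>0$. Substituting the
definitions of $\alpha_{k+1}$ and $\beta_{k+1}$ shows that \eqref{eq:recc} is
equivalent to
\begin{equation}\label{eq:recc2}
\eta_k\lambda_{k+1}(1-\eta_{k+1}-\beta_{k+1})=\beta_{k+1}(1-h_{k+1}).
\end{equation}
Thus $\eta_{k+1}+\beta_{k+1}<1$, which completes the induction.

Now consider $h_N-\eta_N(1-\lambda_N)$ as a continuous function of $h_1$. At
$h_1=1/2$, it vanishes if $N=1$. It is positive there if $N\ge2$, since
\eqref{eq:reca} gives $\lambda_N\ge\lambda_2>1$. As $h_1\to0$, we claim that
$\lambda_k\to0$ and $\eta_k\to1/k$ for each $k$. If this holds for $k$, then
$\lambda_{k+1}\to0$ by \eqref{eq:reca}, $h_{k+1}/\lambda_{k+1}\to0$ by
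\eqref{eq:hsmall}, and $\eta_{k+1}\to1/(k+1)$ by \eqref{eq:recc}. The function
therefore tends to $-1/N$, and it has a zero in $(0,1/2]$.
\end{proof}

Fix such an $h_1$. Then $\lambda_1<\dots<\lambda_N<1$ and $\beta_N=\eta_N$. Define
\[
E_k=2h_k(1-\eta_k)-\beta_k^2,\qquad R_k=\eta_k^2+E_k.
\]
Note that $E_1=\beta_1^2=h_1^2$ and $R_N=\sigma_N$. The next lemma says that
$s=\alpha_k$ is the least favorable distance that the method can observe at step
$k$.

\begin{lemma}\label{lem:scalar}
For $2\le k\le N$ and $s\ge0$,
\[
\big(s\kappa_k(s)\big)^2+\theta_k(s)\,(E_{k-1}-s^2)\le E_k.
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_{k-1}$ and $\eta'=\eta_k$, and drop the index $k$ from
$h,\lambda,\alpha,\beta,\theta$. Put $\psi(s)=s\kappa_k(s)$ and
$Q(s)=\eta'(1+\eta)+(\eta+\eta')s$, so that
\[
\theta(s)=\frac{\eta'(1-\eta')}{Q(s)},\qquad
\psi(s)=\frac{\eta(1-\eta')s}{Q(s)}.
\]
These functions satisfy
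\begin{equation}\label{eq:thetapsi}
\eta'\psi=\theta\eta s,\qquad 1-\eta'-\psi=\theta(1+\eta+s).
\end{equation}
By \eqref{eq:recc} and \eqref{eq:recc2}, both $\eta'\beta(1+\eta+\alpha)$ and
$\eta\alpha(1-\eta'-\beta)$ equal $\alpha\beta(1-h)/\lambda$. Equating them gives
$\psi(\alpha)=\beta$.

\emph{Step 1: an identity.} We have
\begin{align*}
E_{k-1}&=1-(1-h_{k-1})^2-2\eta m_{k-1}-\eta^2\lambda_{k-1}^2\\
&=1-(1-h)^2+2\eta m_k-\eta^2\lambda^2
&&\text{by \eqref{eq:reca} and \eqref{eq:recb}}\\
&=2h(1+\eta)-\alpha^2.
\end{align*}
By \eqref{eq:thetapsi},
$h[1-\eta'-\theta(1+\eta)]=h(\psi+\theta s)=\beta\psi-\theta\alpha s$. Therefore
\begin{equation}\label{eq:identity}
E_k-\psi^2-\theta(E_{k-1}-s^2)=\theta(s-\alpha)^2-(\psi-\beta)^2.
\end{equation}
At $s=\alpha$, this becomes
\begin{equation}\label{eq:transport}
\beta_k^2-E_k=\theta_k(\alpha_k)\,(\alpha_k^2-E_{k-1}).
\end{equation}

\emph{Step 2: $E_{k-1}\le\alpha_k^2$.} Since $\lambda_{k-1},\lambda_k\le1$,
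equation \eqref{eq:reca} gives
\[
\eta_{k-1}(\lambda_k-\lambda_{k-1})
=\frac{(1+\lambda_{k-1})h_{k-1}+(1+\lambda_k)h_k}{\lambda_{k-1}+\lambda_k}
\ge h_{k-1}+h_k.
\]
This says that $\alpha_k\ge\beta_{k-1}$. Starting from $E_1=\beta_1^2$ and using
\eqref{eq:transport}, induction yields $E_{k-1}\le\beta_{k-1}^2\le\alpha_k^2$ for
$2\le k\le N$.

\emph{Step 3: the sign of \eqref{eq:identity}.} In \eqref{eq:transport}, Step~2
allows us to bound $\theta(\alpha)$ by $\theta(0)=(1-\eta')/(1+\eta)$. This gives
\[
2\beta^2-2h(1-\eta')\le\theta(0)\big(2\alpha^2-2h(1+\eta)\big),
\quad\text{that is,}\quad \beta^2\le\theta(0)\alpha^2.
\]
Finally, $\psi(s)-\beta=\frac{\beta}{\alpha}\frac{Q(0)}{Q(s)}(s-\alpha)$ and
$Q(0)\le Q(s)$. Hence
\[
(\psi(s)-\beta)^2\le\theta(0)\frac{Q(0)}{Q(s)}(s-\alpha)^2
=\theta(s)(s-\alpha)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
We first analyze one reflection, in a form that we use again in
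Section~\ref{s:two}.

\begin{lemma}\label{lem:reflect}
Let $K$ be $1$-strongly convex, $x\in K$, $\|u\|=1$, and $z\in\R^d$. Put
\[
y=\Pi_K(z),\quad s=\|z-y\|,\quad w=y-\kappa_k(s)(z-y),\quad
G=2\ip{u}{x-y}-\|x-y\|^2.
\]
If $2\le k\le N$ and $\theta=\theta_k(s)$, then
\begin{equation}\label{eq:reflectk}
\|x-\eta_ku-w\|^2-R_k\le
\theta\big(\|x+\eta_{k-1}u-z\|^2-R_{k-1}\big)-(\eta_k+\theta\eta_{k-1})G.
\end{equation}
If $u\in N_K(x)$, then $G\ge0$. If in addition $k=1$ and $s>0$, then
\begin{equation}\label{eq:reflect1}
\|x-\eta_1u-w\|^2-R_1\le-\frac{2\eta_1h_1}{s}\ip{u}{z-x}.
\end{equation}
\end{lemma}

\begin{proof}
Let $q=x-y$ and $v=z-y$. Fact~\ref{fact:ball} at $y$ gives
$H:=-2\ip{v}{q}-s\|q\|^2\ge0$. Fact~\ref{fact:ball} at $x$ gives $G\ge0$ when
$u\in N_K(x)$.

Let $k\ge2$ and $\kappa=\kappa_k(s)$. We have $\eta_k\kappa=\theta\eta_{k-1}$,
and $1-\theta=(\eta_k+\theta\eta_{k-1})+(\kappa+\theta)s$ by
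\eqref{eq:thetapsi}. The first relation cancels the terms in $\ip{u}{v}$ in the
following expansion, and the second accounts for the terms in $\|q\|^2$:
\begin{align*}
&\|q-\eta_ku+\kappa v\|^2-\theta\|q+\eta_{k-1}u-v\|^2\\
&\qquad=\eta_k^2+\kappa^2s^2-\theta(\eta_{k-1}^2+s^2)
-(\eta_k+\theta\eta_{k-1})G-(\kappa+\theta)H.
\end{align*}
By Lemma~\ref{lem:scalar},
$\eta_k^2+\kappa^2s^2-\theta(\eta_{k-1}^2+s^2)\le R_k-\theta R_{k-1}$. This proves
\eqref{eq:reflectk}.

For $k=1$, the relation $\eta_1+h_1=1$ gives
\[
\Big\|q-\eta_1u+\frac{h_1}{s}v\Big\|^2
=R_1-\eta_1G-\frac{h_1}{s}H-\frac{2\eta_1h_1}{s}\ip{u}{v}.
\]
Since $u\in N_K(x)$, we have $\ip{u}{v}\ge\ip{u}{z-x}$, and \eqref{eq:reflect1}
follows.
\end{proof}

Now let $x\in C$ and let $u\in N_C(x)$ be a unit vector; we choose them at the
end. Define the Lyapunov quantities
\[
\mc W_k=\|x-\eta_ku-w_k\|^2-R_k,\qquad
\mc V_k=\|x+\eta_ku-z_k\|^2-R_k,
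\]
and the affine function $\ell(p)=\ip{u}{p-x}-f(x)$.

\medskip\noindent\underline{Projections onto $C$.} Lemma~\ref{lem:reflect} and
$f\ge0$ give
\[
\mc W_1\le-\frac{2\eta_1h_1}{s_1}\ell(p_0),\qquad
\mc W_k\le\theta_k(s_k)\mc V_{k-1}\quad(2\le k\le N).
\]

\noindent\underline{Projections onto $D$.} Let
$v_k=(w_k-x_k)/\eta_k\in\partial f(x_k)$. Convexity of $f$ and
$\|x_k-p_k\|=f(x_k)$ give
\[
\ip{v_k}{x_k-x}\ge f(x_k)-f(x),\qquad
\ip{u}{x_k-x}\ge\ip{u}{p_k-x}-f(x_k).
\]
Since $w_k=x_k+\eta_kv_k$ and $z_k=x_k-\eta_kv_k$, it follows that
\[
\mc V_k-\mc W_k=-4\eta_k\ip{u+v_k}{x_k-x}\le-4\eta_k\ell(p_k).
\]

\noindent\underline{The final iterate.} The vector $x-x_N$ is the mean of
$x-\eta_Nu-w_N$ and $x+\eta_Nu-z_N$. Using $R_N=\sigma_N$ and chaining the
inequalities above, we obtain
\[
\|x_N-x\|^2-\sigma_N\le\frac{\mc W_N+\mc V_N}{2}
\le-\sum_{k=0}^N\omega_k\ell(p_k)
=-\Big(\sum_{k=0}^N\omega_k\Big)\ell(\bar p).
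\]
The weights are positive, and $\bar p\in D$ does not depend on $(x,u)$. If the
pair is non-overlapping, or if $\bar p\notin C$, then Lemma~\ref{lem:dual}
provides $(x,u)$ with $x\in X_\star$ and $\ell(\bar p)\ge0$. This proves both
parts. \qed

\section{Matching lower bound}\label{s:lower}
A \emph{deterministic $N$-step projection method} chooses query points
$z_1,\dots,z_N$ in turn, receives $\Pi_C(z_k)$ after choosing $z_k$, and outputs
a point $\hat x$. Each query, and the output, is an arbitrary function of $D$,
$\rho$, $N$, and the earlier answers. In particular, access to $D$ is free, and
no span condition is imposed. CDR with output $x_N$ is such a method.

\begin{theorem}\label{thm:lower}
Let $N\ge1$, $\rho>0$, and $\eps\in(0,1)$. Let $D\subset\R^d$ be a subspace with
$\dim D\ge2N+2$ and $\dim D^\perp\ge2N$. For every deterministic $N$-step
projection method, there is a $\rho$-strongly convex set $C$ such that the pair
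is non-overlapping, $C\cap D=\{x_\star\}$, and
\[
\|\hat x-x_\star\|^2\ge(1-\eps)\sigma_N\rho^2.
\]
\end{theorem}

For $d\ge4N+2$, the minimax squared error over non-overlapping pairs is therefore
exactly $\sigma_N\rho^2$. Over all pairs, and for $N\ge2$, it lies between
$\sigma_N\rho^2$ and $\sigma_{N-1}\rho^2$. The theorem also shows that the
residual $\mc O(\rho/N^2)$ obtained by restarts has the optimal order.

\begin{corollary}
Let $\eps\in(0,1)$, and let $D$ be a subspace with $\dim D\ge2N+4$ and
$\dim D^\perp\ge2N+2$. For every deterministic $N$-step projection method, there
is a $\rho$-strongly convex set $C$ that meets $D$ and satisfies
\[
\dist(\hat x,C)+\dist(\hat x,D)\ge\tfrac12(1-\eps)\sigma_{N+1}\rho.
\]
\end{corollary}

\begin{proof}
The left-hand side is at least $f(\Pi_C(\hat x))$. Apply
Theorem~\ref{thm:lower} to the $(N+1)$-step method that outputs $\Pi_C(\hat x)$,
and use \eqref{eq:growth}.
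\end{proof}

The instance of \cite{CJRA} hides coordinates by means of a product of segments.
A strongly convex set has no flat faces, so we need another mechanism. We use
the ball hull of a sequence of disks of increasing dimension. Each disk is just
large enough that any ball which contains it, and is centered in its subspace,
also contains all later disks.

\subsection{The worst-case set}\label{ss:set}
Consider sequences $1>h_1>\dots>h_N>0$ and $0=\lambda_1<\dots<\lambda_N<1$, and
put $m_k=(1+\lambda_k)h_k$ and $r_k^2=2h_k-h_k^2$. We call them a \emph{profile of
value $\sigma$} if
\begin{gather}
(r_k^2-r_{k+1}^2)(\lambda_{k+1}^2-\lambda_k^2)\ge(m_k+m_{k+1})^2
\qquad(1\le k<N),\label{eq:profile}\\
\sigma=r_N^2-\frac{m_N^2}{1-\lambda_N^2}
=2h_N\Big(1-\frac{h_N}{1-\lambda_N}\Big)>0.\label{eq:value}
\end{gather}
By \eqref{eq:reca}, \eqref{eq:recb}, and \eqref{eq:terminal}, the sequences of
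Section~\ref{s:CDR} form a profile of value $\sigma_N$. We work with a general
profile because Appendix~\ref{apx} needs it.

Fix a profile and $\eps>0$. Put $\lambda_{N+1}=1$, $m_{N+1}=0$, and
$\eta_k=(m_k+m_{k+1})/(\lambda_{k+1}^2-\lambda_k^2)$. Define
\begin{align*}
(t_1,g_1)&=(m_1/\eps,\ -\eps),\\
(t_{2k},g_{2k})&=\big(\sqrt{\eta_km_k},\ \sqrt{m_k/\eta_k}\big)
&&(1\le k\le N),\\
(t_{2k+1},g_{2k+1})&=\big(\sqrt{\eta_km_{k+1}},\ -\sqrt{m_{k+1}/\eta_k}\big)
&&(1\le k<N),\\
(t_{2N+1},g_{2N+1})&=(\sqrt\sigma,\ 0).
\end{align*}
Then $t_{2k}g_{2k}=-t_{2k-1}g_{2k-1}=m_k$ and $\sum_jg_j^2=1+\eps^2$. Telescoping,
with \eqref{eq:profile} and \eqref{eq:value} for the last sum, gives
\begin{equation}\label{eq:sums}
\sum_{j<2k}g_j^2=\eps^2+\lambda_k^2,\qquad
\sum_{j\ge2k}t_jg_j=m_k,\qquad
\sum_{j\ge2k}t_j^2\le r_k^2\qquad(1\le k\le N).
\end{equation}

A \emph{frame} is an orthonormal family $e_1,\dots,e_{2N+1}$ in $\R^d$. Given a
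frame, let $\tau=(1+\eps)^{-2}$ and
\[
x_\star=\tau\sum_jt_je_j,\qquad
u_\star=\frac1{\sqrt{1+\eps^2}}\sum_jg_je_j.
\]
For $1\le k\le N+1$, define
\begin{align*}
L_k&=\{e_j:j\ge2k\}^\perp, & c_k&=\Pi_{L_k}(x_\star),\\
b_k&=1-\sqrt{1-\|x_\star-c_k\|^2}, & F_k&=L_k\cap B(c_k,b_k).
\end{align*}
Thus $L_{N+1}=\R^d$ and $F_{N+1}=\{x_\star\}$. The function
$a\mapsto1-\sqrt{1-a}$ is increasing and convex and vanishes at $0$, so
\eqref{eq:sums} implies $0<b_k\le\tau^2h_k$ for $k\le N$.

The \emph{ball hull} of a set is the intersection of all closed unit balls that
contain it. Let $C$ be the ball hull of $F_1\cup\dots\cup F_{N+1}$.

\begin{lemma}\label{lem:tangent}
The set $C$ is $1$-strongly convex, and
$x_\star\in C\subseteq B(x_\star-u_\star,1)$.
\end{lemma}

\begin{proof}
It suffices to show that this ball contains every $F_k$, which is clear for
$k=N+1$. Let $k\le N$ and $v\in F_k$. By \eqref{eq:sums},
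$\lambda:=\|\Pi_{L_k}(u_\star)\|\le\lambda_k+\eps$. We split $v-x_\star+u_\star$
into its components in $L_k$ and $L_k^\perp$ and use
$b_k^2+\|x_\star-c_k\|^2=2b_k$:
\begin{align*}
\|v-x_\star+u_\star\|^2
&\le(b_k+\lambda)^2+(1-\lambda^2)+\|x_\star-c_k\|^2
-2\ip{u_\star}{x_\star-c_k}\\
&=1+2(1+\lambda)b_k-\frac{2\tau m_k}{\sqrt{1+\eps^2}}\\
&\le1+2(1+\eps)\tau^2m_k-\frac{2\tau m_k}{1+\eps}=1.\qedhere
\end{align*}
\end{proof}

The next lemma is the zero-chain property of $C$.

\begin{lemma}\label{lem:chain}
If $1\le k\le N$ and $z\in L_k$, then
$\Pi_C(z)\in\spn\{z,e_1,\dots,e_{2k-1}\}$. Moreover, $\Pi_C(z)$ is the same for
all frames that begin with $e_1,\dots,e_{2k-1}$ and whose other vectors are
orthogonal to $z$.
\end{lemma}

\begin{proof}
Let $S=\spn\{z,e_1,\dots,e_{2k-1}\}\subseteq L_k$. Let $C_k\subseteq C$ be the
ball hull of $F_1\cup\dots\cup F_k$, and let $y=\Pi_{C_k}(z)$. The reflection
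$2\Pi_S-I$ fixes $z$ and $e_1,\dots,e_{2k-1}$ and negates the other frame vectors.
It preserves $F_1,\dots,F_k$, hence $C_k$, and so it fixes $y$. Thus $y\in S$.

We claim that $y=\Pi_C(z)$. This is clear if $y=z$. Otherwise, put
$c=y-(z-y)/\|z-y\|\in L_k$. By Fact~\ref{fact:ball}, $B(c,1)$ contains $C_k$, and
in particular $F_k$. Since $c$ lies in the subspace of this disk, we get
$\|c-c_k\|\le1-b_k$. For $i>k$, the vector $c_i-c_k$ is orthogonal to $L_k$, and
\[
\|c_i-c_k\|^2=\|x_\star-c_k\|^2-\|x_\star-c_i\|^2=(1-b_i)^2-(1-b_k)^2.
\]
Hence $\|c-c_i\|\le1-b_i$, so $B(c,1)$ also contains $F_i$. Therefore
$C\subseteq B(c,1)$. The point $y$ belongs to $C$ and is the projection of $z$
onto $B(c,1)$, which proves the claim.

Finally, take two frames as in the statement. There is an orthogonal map that
fixes $z$ and sends the first frame to the second. It sends the first set $C$ to
the second, and so it sends the first projection to the second. It also fixes $S$
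pointwise, so the two projections coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} by a resisting oracle}
We build the frame while the method runs. When it makes the query $z_k$, choose
unit vectors $a_k\in D$ and $a_k'\in D^\perp$ that are orthogonal to
$z_1,\dots,z_k$ and to all earlier $a_i$ and $a_i'$. This imposes at most
$2k-1\le2N-1$ linear conditions in each of $D$ and $D^\perp$. Set
\[
e_{2k-1}=\frac{t_{2k-1}a_k-t_{2k}a_k'}{\sqrt{t_{2k-1}^2+t_{2k}^2}},\qquad
e_{2k}=\frac{t_{2k}a_k+t_{2k-1}a_k'}{\sqrt{t_{2k-1}^2+t_{2k}^2}}.
\]
Temporarily complete $e_1,\dots,e_{2k}$ to any frame orthogonal to $z_k$, and
answer with the projection of $z_k$ onto the corresponding set.

When the method outputs $\hat x$, choose a unit vector $e_{2N+1}\in D$ orthogonal
to the $2N+1$ vectors $a_1,\dots,a_N,z_1,\dots,z_N,\hat x$. Let $C$ be the set
defined by this final frame. For each $k$, the vectors $e_j$ with $j\ge2k-1$ are
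orthogonal to $z_k$. By Lemma~\ref{lem:chain}, the $k$th answer equals
$\Pi_C(z_k)$. So the method does output $\hat x$ when it is run on $C$.

The vector $t_{2k-1}e_{2k-1}+t_{2k}e_{2k}$ is a multiple of $a_k$. The vector
$g_{2k-1}e_{2k-1}+g_{2k}e_{2k}$ is a multiple of $a_k'$, because
$t_{2k-1}g_{2k-1}+t_{2k}g_{2k}=0$. Hence $x_\star\in D$ and $u_\star\in D^\perp$,
and $D$ meets $B(x_\star-u_\star,1)$ only at the boundary point $x_\star$. By
Lemma~\ref{lem:tangent}, the pair is non-overlapping and $C\cap D=\{x_\star\}$.
Finally,
\begin{equation}\label{eq:lowerprofile}
\|\hat x-x_\star\|^2\ge\ip{e_{2N+1}}{x_\star-\hat x}^2
=\frac{\sigma}{(1+\eps)^4}.
\end{equation}
Taking the profile of value $\sigma_N$ and replacing $\eps$ by $\eps/4$ proves the
theorem. \qed

\section{Two strongly convex sets}\label{s:two}
If both sets are curved, then projections onto either set advance the recursion
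\eqref{eq:rec}. For a given total number of projections, this improves the
leading constant by exactly a factor of $4$.

\begin{theorem}\label{thm:two}
Let $N\ge1$, and consider pairs of $\rho$-strongly convex sets $C,D\subset\R^d$
with $C\cap D\neq\emptyset$, both accessed only through projections. There is a
deterministic method that makes at most $N+4$ projections in total and guarantees
$\dist(\hat x,C\cap D)^2\le\sigma_N\rho^2$. If $d\ge4N+2$, then no deterministic
method with $N$ projections in total guarantees a smaller bound.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $L$ be a subspace with the dimensions required in
Theorem~\ref{thm:lower}, and let $T=2\Pi_L-I$. Since $\Pi_{TC}=T\Pi_CT$, a method
run on the pair $(C,TC)$ is an $N$-step projection method for $(C,L)$. For the
set constructed in Section~\ref{s:lower}, we have
$C\subseteq B(x_\star-u_\star,1)$ and $TC\subseteq B(x_\star+u_\star,1)$. Hence
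$C\cap TC=\{x_\star\}$, and the bound follows.

\emph{Upper bound.} Let $K_k=C$ for odd $k$ and $K_k=D$ for even $k$. Start from
$z_0=y_0=\Pi_D(x_0)$, and for $1\le k\le N$ compute
\[
y_k=\Pi_{K_k}(z_{k-1}),\qquad s_k=\|z_{k-1}-y_k\|,\qquad
z_k=y_k-\kappa_k(s_k)(z_{k-1}-y_k).
\]
As before, we stop if $s_1=0$. Let $y_{N+1}=\Pi_{K_{N+1}}(z_N)$.

For $x\in C\cap D$ and a unit vector $u\in N_C(x)$, put $u_k=(-1)^{k-1}u$ and
\[
G_k=2\ip{u_k}{x-y_k}-\|x-y_k\|^2,\qquad
\mc W_k=\|x-\eta_ku_k-z_k\|^2-R_k.
\]
With $\theta_k=\theta_k(s_k)$, Lemma~\ref{lem:reflect} gives
\[
\mc W_1\le-\frac{\eta_1h_1}{s_1}G_0,\qquad
\mc W_k\le\theta_k\mc W_{k-1}-(\eta_k+\theta_k\eta_{k-1})G_k
\quad(2\le k\le N).
\]
Let $q=x-y_{N+1}$ and $v=z_N-y_{N+1}$. Since $\ip{v}{q}\le0$,
\[
\mc W_N+\sigma_N=\|q+\eta_Nu_{N+1}-v\|^2
\ge\|q\|^2+2\eta_N\ip{u_{N+1}}{q}\ge\|q\|^2+\eta_NG_{N+1}.
\]
We chain these inequalities and use $G_k\ge0$ for odd $k$. The result is
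\begin{equation}\label{eq:twosets}
\|y_{N+1}-x\|^2\le\sigma_N-\sum_{k\text{ even}}\omega_k'G_k,
\end{equation}
where the weights $\omega_k'>0$ are determined by the stepsizes and the observed
$s_k$. Let $\bar y\in D$ be the mean of the even-indexed $y_k$ with these weights.
Two more projections compute $\Pi_C(\bar y)$ and test whether it lies in $D$. If
it does, return it. Otherwise, return $y_{N+1}$.

In the second case, it suffices to find $x\in C\cap D$ and unit vectors
$u\in N_C(x)$ and $n\in N_D(x)$ with $\ip{u+n}{\bar y-x}\ge0$. Indeed,
Fact~\ref{fact:ball} gives $G_k\ge2\ip{u+n}{y_k-x}$ for even $k$, so the sum in
\eqref{eq:twosets} is then nonnegative.

If the interiors of $C$ and $D$ are disjoint, a separating hyperplane gives such
vectors with $n=-u$. Otherwise, let $x=\Pi_{C\cap D}(\bar y)$. By the sum rule for
normal cones, $\bar y-x=a+b$ with $a\in N_C(x)$ and $b\in N_D(x)$. Here $b\neq0$
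because $\Pi_C(\bar y)\notin D$. Also $a\neq0$, since otherwise
$x=\Pi_D(\bar y)=\bar y$ and $b=0$. For $u=a/\|a\|$ and $n=b/\|b\|$,
\[
\ip{u+n}{\bar y-x}=(\|a\|+\|b\|)(1+\ip{u}{n})\ge0.\qedhere
\]
\end{proof}

\section{Conclusion}
The acceleration behind FDR persists when a strongly convex function is replaced
by a strongly convex set, but its constant does not. Where the curvature suggests
$1/4$, the optimal leading constant is $2\ln2-1$. For non-overlapping pairs in
dimension at least $4N+2$, CDR is exactly optimal among deterministic methods with
$N$ projections onto $C$.

Our results do not address the conjecture in \cite{CJRA} on the exact optimality
of FDR for functions. We also leave open the best constants for randomized
methods, and for methods that do not know $N$ or $\rho$ in advance.

\appendix
\section{The leading constant}\label{apx}
We prove Proposition~\ref{prop:constant}. Let
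\[
\Phi(\lambda)=\int_0^\lambda\frac{2t}{(1+t)^2}\,dt,\qquad
\gamma=\Phi(1)=2\ln2-1.
\]
For $0=\lambda_1<\dots<\lambda_{N+1}=1$, put
\[
\Delta_k=\frac{\lambda_{k+1}^2-\lambda_k^2}{(1+\lambda_k)(1+\lambda_{k+1})},
\qquad q_k=\frac{1+\lambda_{k+1}}{1+\lambda_k}.
\]
Bounding $1+t$ by its values at the endpoints gives
\begin{equation}\label{eq:riemann}
q_k^{-1}\le\frac{\Delta_k}{\Phi(\lambda_{k+1})-\Phi(\lambda_k)}\le q_k
\le1+\lambda_{k+1}-\lambda_k.
\end{equation}
After division by $4m_km_{k+1}$, condition \eqref{eq:profile} becomes
\begin{equation}\label{eq:profile2}
\Big(\frac1{2h_{k+1}}-\frac1{2h_k}\Big)\Delta_k
\Big(1-\frac{h_k+h_{k+1}}2\Big)\ge\frac{(m_k+m_{k+1})^2}{4m_km_{k+1}}.
\end{equation}

\subsection{Upper estimates}
Take the profile of Section~\ref{s:CDR}. The right-hand side of
\eqref{eq:profile2} is at least $1$, so $1/(2h_N)\ge\sum_{k<N}1/\Delta_k$. By
\eqref{eq:terminal} and $\Delta_N=(1-\lambda_N)/2$,
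\[
\frac1{\sigma_N}-\frac1{2h_N}=\frac{\eta_N}{2h_N(1-\eta_N)}\ge\frac1{4\Delta_N}.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:CS}
\frac1{\sigma_N}\ge\sum_{k<N}\frac1{\Delta_k}+\frac1{4\Delta_N}
\ge\frac{(N-1/2)^2}{\sum_{k\le N}\Delta_k}.
\end{equation}
We have
$\Delta_k=2\sinh(\ln q_k)-2\big(\frac1{1+\lambda_k}-\frac1{1+\lambda_{k+1}}\big)$,
and $\sinh$ is superadditive on $[0,\infty)$. Hence
$\sum_{k\le N}\Delta_k\le2\sinh(\ln2)-1=1/2$, and $\sigma_N\le2/(2N-1)^2$.

Next, fix $\eps>0$. At least $N-1-1/\eps$ indices $k<N$ satisfy
$\lambda_{k+1}-\lambda_k\le\eps$. By \eqref{eq:riemann}, the corresponding
$\Delta_k$ sum to at most $(1+\eps)\gamma$. Keeping only these terms in the first
inequality of \eqref{eq:CS}, we get, for large $N$,
\[
\frac1{\sigma_N}\ge\frac{(N-1-1/\eps)^2}{(1+\eps)\gamma}.
\]
Thus $\limsup_{N\to\infty}N^2\sigma_N\le\gamma$.

\subsection{Lower estimate}
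Apply \eqref{eq:lowerprofile} to CDR and compare with Theorem~\ref{thm:rate}.
This shows that every profile has value at most $\sigma_N$. Fix $\eps>0$, and
define sequences by
\[
\Phi(\lambda_k)=\frac{(k-1)\gamma}{N},\qquad
h_k=\frac{\gamma}{2(1+\eps)N(k+\eps N)}.
\]
As $N\to\infty$, we have $\lambda_{k+1}-\lambda_k\to0$, $h_k\to0$, and
$m_k/m_{k+1}\to1$, uniformly in $k$. By \eqref{eq:riemann}, the left-hand side of
\eqref{eq:profile2} tends uniformly to $1+\eps$, while the right-hand side tends
uniformly to $1$. Since $\Phi'\le1/2$, we also have $1-\lambda_N\ge2\gamma/N$. For
large $N$, these sequences therefore form a profile, and by \eqref{eq:value} its
value is
\[
(1+o(1))\,2h_N=\frac{(1+o(1))\gamma}{(1+\eps)^2N^2}.
\]
Hence $\liminf_{N\to\infty}N^2\sigma_N\ge\gamma$, which completes the proof. \qed

\medskip
For this profile, the instance of Section~\ref{ss:set} has
$\|x_\star\|^2\le h_1^2/\eps^2+2h_1=\mc O(1/N^2)$ for fixed $\eps$. So the leading
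constant cannot be improved by promising that the solution lies within a fixed
positive distance of the starting point.

\end{document}
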